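# Projected Conditional Losses for Euler Generators: The Sharp Number of Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a time series generator can learn from transition laws conditioned on one linear projection of the state at a time. The Conditional Euler Generator (CEGEN) of Remlinger, Mikael and Elie is trained in this way on the $d$ coordinates, although its guarantee concerns a partition of the whole state space. We consider population losses and bounded, Lipschitz, elliptic coefficients in dimension $d\ge2$. When conditional laws are compared in the exact Wasserstein distance, $d(d+1)/2-1$ well-chosen directions recover drift and volatility from a loss of order $o(\Delta t)$ on fine cells, as $\Delta t\to0$. No smaller set does. Below this threshold we construct a smooth diffusion, with nonzero drift and nonconstant volatility, whose loss against Brownian motion is exactly zero for every time step and every number of cells. This covers coordinatewise conditioning for all $d\ge3$. At the threshold, the error is bounded by the square root of the normalized loss plus a vanishing remainder, and the exponent is optimal. One more direction gives linear rates. If the exact distance is replaced by the mean–covariance formula used in CEGEN, no finite set of directions suffices.

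## 1 Introduction

Simulated paths of several prices, loads or weather variables are useful for hedging and risk measurement only if the variables move together correctly. A generator can reproduce the law at every date and still have the wrong dynamics.

Remlinger, Mikael and Elie (2021) address this with CEGEN, an Euler scheme with neural drift and volatility. It is trained by comparing the laws of the next state, given that the current state lies in a cell. Their Proposition 4.1 considers a partition of $\mathbb R^d$ with mesh $\Delta x$ and a discrepancy of at most $\varepsilon$ on each cell. It states a drift error of order $(\varepsilon+\Delta x)/\Delta t$ and, under a trace condition when $d>1$, a volatility error of order $\varepsilon/\sqrt{\Delta t}+\Delta x$.

Such a partition has exponentially many cells. Their experiments, which reach $d=20$, use a different loss (Appendix C, Algorithm 4). The whole next state is conditioned on a quantile cell of *one coordinate* of the current state, and the results are summed over coordinates. The proposition does not cover this loss.

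In this paper we ask how far the guarantee extends to it, and more generally to any finite set $U$ of conditioning directions. The answer depends on one integer: the dimension $\kappa(U)$ of the space of quadratic forms that vanish on $U$. All results concern population losses, $d\ge2$, and the coefficient class of Section 3.

**Main Contributions:**

- If $\kappa(U)\ge2$, there is a smooth elliptic diffusion $X$, different from Brownian motion, such that $(u\cdot X_s,X_t)$ has the Brownian law for all $s\le t$ and $u\in U$. For coordinate directions and $d\ge3$, the local correlations among $d-1$ coordinates can be close to $\pm1$ most of the time.
- If $\kappa(U)\le1$, the exact Wasserstein loss controls both coefficients in mean square, up to a remainder that vanishes with $\Delta t$. The bounds are linear when $\kappa(U)=0$ and have the optimal exponent $1/2$ when $\kappa(U)=1$. The minimal number of directions is therefore $d(d+1)/2-1$.
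- The mean–covariance loss fails for every finite $U$. With coordinate directions, as implemented in CEGEN, it has exact spurious zeros in every dimension $d\ge2$.

## 2 Related works

Binned conditional moments are a classical way to estimate drift and volatility; see Chen and Timofeyev (2020). Those estimators condition on the full state. Identification from time marginals alone is a different problem, with known obstructions (Nguyen and Malysheva, 2026). Projected conditioning lies between the two, and we know of no earlier identification threshold for it.

The closest result is static. Fraiman, Moreno and Ransford (2023) prove that projections on $U$ separate elliptical distributions exactly when $\kappa(U)=0$, which requires $d(d+1)/2$ directions. Xu et al. (2026) use related rank conditions to recover cumulants in a trajectory generator. Without a shape assumption, finitely many projections do not determine a law (Hamedani and Tata, 1975). We make no shape assumption on the marginals, and the dynamics lower the threshold by exactly one.

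Our examples belong to the family of fake Brownian motions (Föllmer, Wu and Yor, 2000; Hamza and Klebaner, 2007; Beiglböck et al., 2021). Pammer, Robinson and Schachermayer (2022) give a strong Markov one in the plane. Couplings of Brownian motions through a local correlation are studied by Jaworski and Krzywda (2013), and non-uniqueness of calibrated local correlations is familiar in finance (Guyon, 2014). Here a smooth elliptic diffusion must also preserve the joint law of a past projection and the entire present state.

The proofs use time reversal (Haussmann and Pardoux, 1986), the transport inequality of Talagrand (1996), and the idea of modified equations (Abdulle et al., 2012). Lemma A.3 is a Hermite form of inequalities of Hörmander (1955) and Trèves (1959). Hiding a function from finitely many projections by taking directional derivatives is a standard device in tomography.

## 3 Problem formulation

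**Itô process.** Fix $d\ge2$ and $T>0$. Matrices carry the Frobenius norm. Let $\mathcal C(\Lambda)$ be the class of pairs $(b,\sigma)$ on $[0,T]\times\mathbb R^d$ with $\sigma$ symmetric, $\Lambda^{-1}I\preceq\sigma\preceq\Lambda I$, $|b|\le\Lambda$, and
$$|b(t,x)-b(s,y)|+|\sigma(t,x)-\sigma(s,y)|\le\Lambda\big(|x-y|+|t-s|^{1/2}\big).$$
Write $a=\sigma^2$. The associated Itô process solves $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ with $X_0=0$.

**Euler representation.** Let $t_i=i\Delta t$, with $\Delta t=T/N\le1$. A generator is a scheme
$$Y_{t_{i+1}}=Y_{t_i}+b_Y(t_i,Y_{t_i})\Delta t+\sigma_Y(t_i,Y_{t_i})(W_{t_{i+1}}-W_{t_i}),\qquad Y_0=0.$$
The data $X$ are either the Itô process or the Euler scheme with coefficients $(b_X,\sigma_X)$. Both conventions appear in Remlinger et al. Brownian motion $B$, with coefficients $(0,I)$, fits both.

**Projected loss.** Let $U$ be a nonempty finite set of unit vectors. For $u\in U$ and $i\ge1$, let $A^X_k$ be the event that $u\cdot X_{t_i}$ lies in the $k$-th of its $K$ quantile intervals of probability $1/K$. Define $A_k^Y$ from the quantiles of $u\cdot Y_{t_i}$. Set
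$$\ell_{i,u}^2=\frac1K\sum_{k=1}^K\mathcal W_2^2\big(\mathcal L(X_{t_{i+1}}\mid A_k^X),\,\mathcal L(Y_{t_{i+1}}\mid A_k^Y)\big),\qquad \ell_i=\max_{u\in U}\ell_{i,u}.$$
At $i=0$ there is no conditioning. Here $\mathcal W_2$ is the exact Wasserstein distance on $\mathbb R^d$.

The *Bures loss* $\ell_i^{\mathcal B}$ is obtained by replacing each conditional law with the Gaussian of the same mean and covariance. By Gelbrich (1990), $\ell_i^{\mathcal B}\le\ell_i$. Up to normalization, the population loss of the CEGEN experiments is $\sum_{i,u}(\ell_{i,u}^{\mathcal B})^2$ with $U=\{e_1,\dots,e_d\}$.

The cell size is measured by
$$\Delta x_i^2=\max_{u\in U}\frac1K\sum_k\operatorname{Var}(u\cdot X_{t_i}\mid A_k^X),\qquad \Delta x_0=0.$$
The data are sub-Gaussian, so clipping them at $\pm C\sqrt{\log K}$ gives $\Delta x_i\le C\sqrt{(\log K)/K}$ for $K\ge2$.

**Evaluation.** We measure errors under the law of the data:
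$$\mathrm{Err}^b_i=\|(b_X-b_Y)(t_i,X_{t_i})\|_{L^2},\qquad \mathrm{Err}^\sigma_i=\|(\sigma_X-\sigma_Y)(t_i,X_{t_i})\|_{L^2}.$$
Consider sequences of data and generators in a fixed class $\mathcal C(\Lambda)$ such that
$$\Delta t\to0,\qquad \max_i(\ell_i+\Delta x_i)=o(\Delta t).$$
This is the regime in which the drift bound of Remlinger et al. tends to zero. We say that the loss *identifies the coefficients* if, along every such sequence and for every $t_*>0$, both errors tend to zero uniformly over $t_*\le t_i<T$. The same definition applies to $\ell^{\mathcal B}$.

## 4 Projected Conditional Losses

### 4.1 What the loss observes

Define
$$V(U)=\{Q\text{ symmetric}:\ u^\top Qu=0\text{ for all }u\in U\},\qquad\kappa(U)=\dim V(U).$$
Always $\kappa(U)\ge d(d+1)/2-|U|$. For coordinate directions, $V(U)$ consists of the matrices with zero diagonal, so $\kappa(U)=d(d-1)/2$.

The following heuristic guides the proofs. The law of $(u\cdot X_t,X_{t+\Delta t})$ reveals the density $p$ of the state. It also reveals how $u\cdot X$ moves *backward* in time from each point. It thus gives $u^\top au$ and the $u$-component of the time-reversed drift. If $U$ spans $\mathbb R^d$, the reversed Fokker–Planck equation then gives $\operatorname{div}\operatorname{div}(ap)$. An invisible discrepancy $E=(a_X-a_Y)p$ must therefore satisfy
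$$E(t,x)\in V(U),\qquad\operatorname{div}\operatorname{div}E=0.$$
This is one equation in $\kappa(U)$ unknown functions. It has a nonzero integrable solution exactly when $\kappa(U)\ge2$.

### 4.2 Too few directions

Call $(b,\sigma)$ a *compact perturbation* if it is smooth, lies in some $\mathcal C(\Lambda)$, and equals $(0,I)$ outside a compact subset of $(0,T)\times\mathbb R^d$. We also require an interval of dates on which $b(t,\cdot)\not\equiv0$ and $\sigma(t,\cdot)\not\equiv I$. On a subinterval, both errors relative to Brownian motion are then bounded below independently of $\Delta t$.

**Theorem 4.1.** *Let $\kappa(U)\ge2$. There is a compact perturbation $(b,\sigma)$ with the following properties.*

*(i) Its Itô process satisfies*
$$\mathcal L(u\cdot X_s,X_t)=\mathcal L(u\cdot B_s,B_t)\qquad\text{for all }u\in U,\ 0\le s\le t\le T.$$
*With these data, the generator $(0,I)$ has $\ell_i=0$ for all $i$, $\Delta t$ and $K$.*

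*(ii) There is a smooth compactly supported $b_1$ such that, with Brownian data and small $\Delta t$, the generator $(b+\Delta t\,b_1,\sigma)$ has $\ell_i\le C\Delta t^{3/2}$ for all $i$ and $K$.*

*Moreover, let $U=\{e_1,\dots,e_d\}$, $d\ge3$ and $0<\eta<1$. Then (i) holds for a compact perturbation, with $\Lambda$ depending on $\eta$, such that $a_{jj}=1$ for all $j$ and*
$$\frac1T\int_0^T\mathbb P\Big(\min_{2\le j<k\le d}|a_{jk}(t,X_t)|\ge1-\eta\Big)dt\ge1-\eta.\tag{1}$$

By (i), the data $X$ and $B$ present the same objective to every generator. Changing the cells, the distance or the forecast horizon cannot separate them.

### 4.3 Theoretical guarantee

**Theorem 4.2.** *Let the data and the generator have coefficients in $\mathcal C(\Lambda)$. Fix $1\le i<N$ and put $\varepsilon=\ell_{i-1}+\ell_i+\Delta x_i$.*

*(i) If $\kappa(U)=0$, then*
$$\mathrm{Err}_i^b\le C\Big(\frac{\varepsilon}{\Delta t}+\Delta t^{1/6}\Big),\qquad \mathrm{Err}_i^\sigma\le C\Big(\frac{\varepsilon}{\sqrt{\Delta t}}+\Delta t^{1/4}\Big).$$

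*(ii) If $\kappa(U)=1$ and $t_i\ge t_*>0$, then*
$$\mathrm{Err}_i^b+\mathrm{Err}_i^\sigma\le C\Big(\sqrt{\frac{\varepsilon}{\Delta t}}+\Delta t^{1/(d+8)}\Big).$$

*The constant depends only on $d,T,\Lambda,U$ and, in (ii), on $t_*$.*

Part (i) has the dependence on the loss that Remlinger et al. state for a full partition, with $K|U|$ conditioning events in place of $K^d$. For Euler data the true coefficients have zero loss, so $\varepsilon$ can be arbitrarily small. For Itô data, discretization error may prevent this. We do not claim that the remainders, or the dependence on $\Delta x_i$, are optimal. The square root in (ii) is.

**Theorem 4.3.** *Let $\kappa(U)=1$ and let the data be Brownian. There are $c,C>0$ such that, for every small $\delta>0$ and all $\Delta t$ small enough in terms of $\delta$, some generator in $\mathcal C(2)$ satisfies $\max_i\ell_i\le C\delta^2\Delta t$ for every $K$, while*
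$$\mathrm{Err}_i^b\ge c\delta,\qquad \mathrm{Err}_i^\sigma\ge c\delta^2\qquad\text{for all }t_i\in[T/3,2T/3].$$

Let $K\to\infty$, then $\Delta t\to0$, then $\delta\to0$. It follows that the exponent $1/2$ in Theorem 4.2(ii) cannot be raised, whatever vanishing remainder is allowed. It also follows that both bounds of Theorem 4.2(i) fail when $\kappa(U)=1$.

**Corollary 4.4.** *Under either convention for the data, the loss $\ell$ identifies the coefficients if and only if $\kappa(U)\le1$. The smallest such $U$ has $d(d+1)/2-1$ elements. Among dimensions $d\ge2$, coordinate directions suffice only for $d=2$.*

*Proof.* Combine Theorem 4.2 with Theorem 4.1(ii), taking $K$ large in the latter. The condition $\kappa(U)\le1$ forces $|U|\ge d(d+1)/2-1$. Equality is attained by the vectors $e_j$ together with $(e_j+e_k)/\sqrt2$ for all pairs $j<k$ but one. ∎

### 4.4 The Bures loss

Given the full current state, an Euler transition is Gaussian and two moments describe it. Given one projection, it is a mixture, and two moments are no longer enough.

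**Theorem 4.5.** *(i) If $\kappa(U)\ge1$, there is a compact perturbation whose Itô process has $\mathcal L(X_t)\ne\mathcal L(B_t)$ on an interval of dates, although the generator $(0,I)$ has $\ell_i^{\mathcal B}=0$ for all $i$, $\Delta t$ and $K$.*

*(ii) For every finite $U$ there are a compact perturbation $(b,\sigma)$ and a smooth compactly supported $b_1$ such that, with Brownian data and small $\Delta t$, the generator $(b+\Delta t\,b_1,\sigma)$ has $\ell_i^{\mathcal B}\le C\Delta t^{3/2}$ for all $i$ and $K$. Hence $\ell^{\mathcal B}$ never identifies the coefficients.*

## 5 Consequences for the benchmarks

**Correlated Black–Scholes.** Theorem 4.1(i) transfers to the multivariate benchmark of Remlinger et al. Let $d\ge3$ and let $\Sigma\succ0$ be the covariance matrix of the returns. Apply the theorem to the normalized vectors $\Sigma^{1/2}e_j$, and set
$$S_t^j=S_0^j\exp\big((\Sigma^{1/2}X_t)_j+(r-\Sigma_{jj}/2)t\big).$$
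Every pair $(S_s^j,S_t)$ with $s\le t$ has its Black–Scholes law, although the drift and local correlations of $S$ are different.

**Evaluation metrics.** In this example the law of the whole vector at each date is correct. So is the law of every increment of each coordinate. Marginal metrics, same-date correlation matrices and expected quadratic variations therefore miss the discrepancy too. At $d=20$, a guarantee over $\mathcal C(\Lambda)$ needs 209 directions instead of 20, and a comparison finer than the Bures formula.

## Conclusion

Conditioning on one projection at a time identifies an Euler generator exactly when the directions leave at most one quadratic form undetermined, provided the exact Wasserstein distance is used. The resulting threshold is $d(d+1)/2-1$ directions, and the optimal stability exponent there is $1/2$. Finite-sample rates and nonlinear conditioning features are not treated here.

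## Broader impact

A small coordinatewise loss does not certify the joint dynamics of simulated risk factors, which matters when the paths are used to hedge several assets. Our examples limit what the objective can guarantee. They do not show that a given network or optimizer will reach a spurious solution.

## Appendix A. Material of Section 4

Write $\tau=\Delta t$, and let $\gamma=\gamma_t(x)$ be the density of $\mathcal N(0,tI)$. We use the notation
$$\partial_v=v\cdot\nabla,\qquad Q(\partial)=\sum_{j,k}Q_{jk}\partial_j\partial_k,\qquad(\operatorname{div}E)_j=\sum_k\partial_kE_{jk},\qquad A:A'=\operatorname{Tr}(A^\top A').$$
Let $\mathcal D$ denote the smooth scalar, vector or symmetric matrix fields with compact support in $(0,T)\times\mathbb R^d$. A nonzero differential operator with constant coefficients is injective on $C_c^\infty(\mathbb R^d)$, as the Fourier transform shows.

### A.1 Exact counterexamples

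Put $\mathcal A\varphi=\partial_t\varphi+\operatorname{div}(x\varphi)/t+\frac12\Delta\varphi$.

**Lemma A.1.** *Let $\varphi,E\in\mathcal D$, where $E$ takes values in $V(U)$ and $\mathcal A\varphi+\frac12\operatorname{div}\operatorname{div}E=0$. Assume $p=\gamma+\varphi>0$ and $a=I+E/p\succ0$. Let $X$ be the Itô process with*
$$\sigma=a^{1/2},\qquad b=(x\varphi/t+\nabla\varphi+\operatorname{div}E)/p.$$
*Then $X_t$ has density $p(t,\cdot)$, and for $u\in U$ and $0<s\le t\le T$,*
$$\mathcal L(u\cdot X_s\mid X_t)=\mathcal N\big(\tfrac st\,u\cdot X_t,\ \tfrac{s(t-s)}t\big).\tag{2}$$

*Proof.* Since $\nabla\gamma=-x\gamma/t$, we have $\mathcal A\gamma=0$ and $bp=xp/t+\operatorname{div}(ap)$. The hypothesis gives
$$\partial_tp=-\operatorname{div}(xp)/t-\tfrac12\operatorname{div}\operatorname{div}(ap)=-\operatorname{div}(bp)+\tfrac12\operatorname{div}\operatorname{div}(ap).$$
This is the Fokker–Planck equation of $X$, whose coefficients are smooth with bounded derivatives. For small $t$, $X$ is Brownian and $p=\gamma$. By uniqueness, $p$ is the density of $X$.

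The theorem of Haussmann and Pardoux (1986) applies to Lipschitz coefficients and a smooth positive density. It says that $\bar X_r=X_{T-r}$, $r<T$, solves the martingale problem with diffusion matrix $a$ and drift $-b+\operatorname{div}(ap)/p$, both taken at time $T-r$. Here this drift equals $-x/(T-r)$. Since $u^\top au=1$, Lévy's characterization gives
$$d(u\cdot\bar X_r)=-\frac{u\cdot\bar X_r}{T-r}\,dr+d\bar W_r,$$
where $\bar W$ is a Brownian motion in the filtration of the *whole vector* $\bar X$. Solving this linear equation yields
$$u\cdot X_s=\frac st\,u\cdot X_t+s\int_{T-t}^{T-s}\frac{d\bar W_r}{T-r}.$$
The last term is independent of $X_t$, centered Gaussian, and has variance $s(t-s)/t$. ∎

**Proof of Theorem 4.1(i).** Choose linearly independent $Q_1,Q_2\in V(U)$ and a nonzero scalar $\Psi\in\mathcal D$. Take $\varphi=0$ and
$$E=(Q_2(\partial)\Psi)\,Q_1-(Q_1(\partial)\Psi)\,Q_2.\tag{3}$$
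The two operators commute, so $\operatorname{div}\operatorname{div}E=0$. Scale $\Psi$ so that $|E/\gamma|\le1/4$. By Lemma A.1, both the law of $X_t$ and the conditional law (2) are the Brownian ones.

It remains to check that both coefficients are perturbed at each date where $\Psi(t,\cdot)\not\equiv0$. For $\sigma$ this follows from injectivity. The drift is $\operatorname{div}E/\gamma$, and the symbol of $\Psi\mapsto\operatorname{div}E$ is proportional to
$$(\xi^\top Q_2\xi)\,Q_1\xi-(\xi^\top Q_1\xi)\,Q_2\xi.$$
If this polynomial vanished identically, the ratio of the two quadratic forms would be locally constant. That contradicts linear independence. ∎

**Proof of (1).** Choose a smooth $s:\mathbb R\to[-1,1]$ with $s(y+\frac12)=-s(y)$, and put $s_j(y)=s(2^jy)$ for $2\le j\le d$. We can arrange that all $|s_j|$ equal $1$ on a subset of $[0,1]$ of measure at least $1-\eta/2$. For $j<k$, the product $s_js_k$ changes sign under the shift by $2^{-j-1}$. It therefore has a periodic primitive $G_{jk}$.

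Take $\chi\in\mathcal D$ with values in $[0,1]$, equal to $1$ on a box of mass at least $1-\eta/2$ under $T^{-1}\gamma\,dt\,dx$. With $S_{jk}=e_je_k^\top+e_ke_j^\top$, set
$$\Psi_{jk}=(1-\tfrac\eta2)\,\delta\,\chi\gamma\,G_{jk}(x_1/\delta),\qquad E=\sum_{2\le j<k}\big(\partial_1\Psi_{jk}\,S_{jk}-\partial_k\Psi_{jk}\,S_{1j}\big).$$
Then $E$ has zero diagonal and $\operatorname{div}\operatorname{div}E=0$. Writing $\mathbf s=(0,s_2,\dots,s_d)(x_1/\delta)$, we have uniformly
$$E/\gamma=(1-\tfrac\eta2)\,\chi\,\big(\mathbf s\mathbf s^\top-\operatorname{diag}(\mathbf s_j^2)\big)+O(\delta).$$
Hence $a\succeq(\eta/2-O(\delta))I$, and Lemma A.1 applies with $\varphi=0$ for small $\delta$.

Wherever $\chi=1$ and all $|s_j(x_1/\delta)|=1$, the entries in (1) have modulus at least $1-\eta$. By periodicity, the mass of this set tends to at least $(1-\eta/2)^2>1-\eta$ as $\delta\to0$.

Finally, the last component of the drift is
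$$b_d=(1-\tfrac\eta2)\,\gamma^{-1}\sum_{2\le j<d}\mathbf s_j\mathbf s_d\,\partial_j(\chi\gamma)+O(\delta).$$
The leading term does not vanish identically on that set, where $\gamma^{-1}\partial_j(\chi\gamma)=-x_j/t$. So the drift is perturbed as well. ∎

**Proof of Theorem 4.5(i).** For each $u\in U$ choose a unit vector $v_u\perp u$, and let $D=\prod_u\partial_{v_u}$. Take $0\ne Q\in V(U)$ and $0\ne\chi\in C_c^\infty(\mathbb R^d)$. Take a small $\theta\in C_c^\infty(0,T)$ with $\theta(T/2)=0\ne\theta'(T/2)$. Put
$$\Psi=\theta(t)D^3\chi(x),\qquad\varphi=Q(\partial)\Psi,\qquad E=-2(\mathcal A\Psi-2\Psi/t)\,Q.$$
The identity $Q(\partial)\operatorname{div}(x\Psi)=\operatorname{div}(x\varphi)+2\varphi$ gives $\mathcal A\varphi+\frac12\operatorname{div}\operatorname{div}E=0$. So Lemma A.1 applies.

Let $f$ be a polynomial of degree at most two, and let $g$ be bounded and measurable. By (2),
$$\mathbb E[f(X_t)g(u\cdot X_s)]-\mathbb E[f(B_t)g(u\cdot B_s)]=\int f(x)\,\tilde g(u\cdot x)\,\varphi(t,x)\,dx$$
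for a bounded function $\tilde g$. Three integrations by parts along $v_u$ show that the integral vanishes. The quantiles, conditional means and conditional covariances are therefore Brownian.

At $t=T/2$ we have $\varphi=0$, $E=-2\theta'(D^3\chi)Q\not\equiv0$ and $b=\operatorname{div}E/\gamma\not\equiv0$. At nearby dates $E$ and $b$ remain nonzero, and $\varphi$ is nonzero too. ∎

### A.2 Proof of Theorem 4.2

Write $(X,X')=(X_{t_i},X_{t_{i+1}})$ and $(Y,Y')=(Y_{t_i},Y_{t_{i+1}})$, with increments $\xi=X'-X$ and $\zeta=Y'-Y$. Let $\mu=\mathcal L(X)$. We use $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\|\cdot\|_q$ for $L^q$ norms of random variables. All coefficients are taken at $t_i$, and
$$\beta=b_X-b_Y,\qquad\alpha=a_X-a_Y.$$
These functions are bounded and Lipschitz. Ellipticity gives $|\sigma_X-\sigma_Y|\le\frac\Lambda2|\alpha|$.

**Lemma A.2.** *We have $\mathcal W_2(\mu,\mathcal L(Y))\le\varepsilon$. For each $u\in U$, the two pairs can be coupled so that $\|X'-Y'\|_2\le\varepsilon$ and $\|u\cdot(\xi-\zeta)\|_2\le2\varepsilon$.*

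*Proof.* Draw a uniform cell index $k$ and couple the conditional laws of $X'$ and $Y'$ optimally. Then draw $X$ given $(k,X')$ and $Y$ given $(k,Y')$. This gives $\|X'-Y'\|_2\le\ell_i$. The same construction at the previous date gives $\mathcal W_2(\mu,\mathcal L(Y))\le\ell_{i-1}$.

Let $S$ be the increasing rearrangement of $u\cdot Y$ with the law of $u\cdot X$. Then $\|S-u\cdot Y\|_2\le\ell_{i-1}$, and $(S,k)$ has the law of $(u\cdot X,k)$. Both $S$ and $u\cdot X$ are within $\Delta x_i$, in $L^2$, of the mean of cell $k$. Thus $\|u\cdot(X-Y)\|_2\le\ell_{i-1}+2\Delta x_i$, and the last claim follows. ∎

**Step 1: expansions.** Let $w(x)=e^{|x|^2/(4L)}$ and $[f]_k=\max_{j\le k}\sup|\nabla^jf|/w$. Bounded coefficients make the four variables uniformly sub-Gaussian. Fix $L$ so large that
$$\omega=\max\{w(X),w(X'),w(Y),w(Y')\}$$
satisfies $\mathbb E\omega^8\le C$ under any coupling. On segments between these points, $w\le\omega$.

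Given $X$, the increment $\xi$ has mean $\tau b_X+O(\tau^{3/2})$, second moment $\tau a_X+O(\tau^{3/2})$, and $q$-th absolute moment $O(\tau^{q/2})$. Taylor's formula gives
$$\begin{aligned}
\mathbb E[(u\cdot\xi)^2f(X')]&=\tau\mu(f\,u^\top a_Xu)+O(\tau^{3/2}[f]_1),\\
\mathbb E[(u\cdot\xi)f(X')]&=\tau\mu(f\,u\cdot b_X+u\cdot a_X\nabla f)+O(\tau^{3/2}[f]_2),\\
\mathbb E[f(X')-f(X)]&=\tau\mu(b_X\cdot\nabla f+\tfrac12a_X:\nabla^2f)+O(\tau^{3/2}[f]_3).
\end{aligned}\tag{4}$$
The first line only requires $f$ to be locally Lipschitz.

We may assume $\varepsilon\le\sqrt\tau$, since otherwise the theorem is trivial. Then (4) also holds for $Y$, with coefficients $b_Y,a_Y$ and the *same* measure $\mu$. Indeed, by Lemma A.2, replacing $\mathcal L(Y)$ by $\mu$ in line $k$ costs $O(\tau\varepsilon[f]_k)$.

**Step 2: the observed part of the volatility.** Take $f=u^\top\alpha u$ and put $Z=u\cdot(\xi-\zeta)$. Under the coupling of Lemma A.2, the left sides of the first line of (4) differ by
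$$\mathbb E\big[(2Z\,u\cdot\xi-Z^2)f(X')\big]+\mathbb E\big[(u\cdot\zeta)^2(f(X')-f(Y'))\big].$$
Since $f$ is bounded and Lipschitz, $\|(u\cdot\xi)f(X')\|_2\le C(\sqrt\tau\|f\|+\tau)$. Hence
$$\tau\|f\|^2\le C\big(\varepsilon\sqrt\tau\|f\|+\varepsilon^2+\tau^{3/2}\big).$$
Let $\alpha'$ be the orthogonal projection of $\alpha$ on $V(U)^\perp$. It is a fixed linear function of $(u^\top\alpha u)_{u\in U}$, so
$$\|\alpha'\|\le C(\varepsilon/\sqrt\tau+\tau^{1/4}).\tag{5}$$
When $\kappa(U)=0$ we have $\alpha'=\alpha$, and (5) is the volatility bound of part (i).

**Step 3: weak estimates.** The remaining claims are trivial unless $\eta:=\varepsilon/\tau\le1$, which we now assume. By Hölder's inequality, the left sides of the three lines of (4), for $X$ and for $Y$, differ by at most
$$C\varepsilon\sqrt\tau[f]_1,\qquad 2\varepsilon\|f\|+C\varepsilon\sqrt\tau[f]_1,\qquad 2\varepsilon\|\nabla f\|+C(\varepsilon\sqrt\tau+\varepsilon^{3/2})[f]_2.$$
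For the second bound, use $\|f(X')\|_2\le\|f\|+C\sqrt\tau[f]_1$. For the third, expand $f(Y')$ around $X'$ and use
$$\mathbb E[\omega|X'-Y'|^2]\le\varepsilon^{3/2}\big(\mathbb E[\omega^4|X'-Y'|^2]\big)^{1/4}\le C\varepsilon^{3/2}.$$
Then treat $\mathbb Ef(X)-\mathbb Ef(Y)$ in the same way, under an optimal coupling.

If $\kappa(U)\le1$, then $U$ spans $\mathbb R^d$. Otherwise some $v\ne0$ is orthogonal to $U$, and the matrices $vz^\top+zv^\top$ form a subspace of $V(U)$ of dimension $d\ge2$. By linearity, the estimate from the second line therefore holds for every coordinate direction. Dividing by $\tau$, we obtain for scalar $f$ and vector $F$
$$|\mu(f\alpha')|\le C\sqrt\tau[f]_1,\tag{6}$$
$$|\mu(\beta\cdot F+\alpha:\nabla F)|\le C\eta\|F\|+C\sqrt\tau[F]_2,\tag{7}$$
$$|\mu(\beta\cdot\nabla f+\tfrac12\alpha:\nabla^2f)|\le C\eta\|\nabla f\|+C\sqrt\tau[f]_3.$$
Subtracting the last expression from (7) with $F=\nabla f$ eliminates the drift:
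$$|\mu(\alpha:\nabla^2f)|\le C\eta\|\nabla f\|+C\sqrt\tau[f]_3.\tag{8}$$

**Step 4: the drift when $\kappa(U)=0$.** Let $F$ be a mollification of $\beta$ at scale $\delta\le1$. Then $|F-\beta|\le C\delta$ and $[F]_2\le C/\delta$. By (6) and (7),
$$\|\beta\|^2\le C\eta(\|\beta\|+\delta)+C\delta\|\beta\|+C\sqrt\tau/\delta.$$
The choice $\delta=\tau^{1/6}$ completes part (i).

**Step 5: the case $\kappa(U)=1$.** Write $V(U)=\mathbb RQ$ with $|Q|=1$, and $\alpha=\lambda Q+\alpha'$. Let $\Gamma=\mathcal N(0,LI)$ and $\|g\|_{H^1}^2=\|g\|_{L^2(\Gamma)}^2+\|\nabla g\|_{L^2(\Gamma)}^2$. The operator $Q(\partial)$ is not elliptic, but it can be inverted in the following sense.

**Lemma A.3.** *Let $g$ and $F$ be scalar and vector polynomials of degree at most $n$, with $n\ge2$. There is a polynomial $f$ with $Q(\partial)f=g-\operatorname{div}(QF)$ such that*
$$\|f\|_{H^1}+n^{-1-d/4}\big([f]_3+[F]_2\big)\le C\big(\|g\|_{H^1}+\|F\|_{H^1}\big),$$
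*where $C$ depends only on $d$ and $L$.*

*Proof.* After scaling and rotating, $L=1$ and $Q=\operatorname{diag}(q_j)$. In this proof, unmarked norms and adjoints refer to $L^2(\Gamma)$. Let $\mathcal H_m$ be the span of the Hermite polynomials of total degree $m$. The operator $A=Q(\partial)$ maps $\mathcal H_{m+2}$ to $\mathcal H_m$.

The commutation relations $\partial_j\partial_k^*-\partial_k^*\partial_j=\delta_{jk}$ give
$$\|A^*h\|^2=\|Ah\|^2+4\|Q\nabla h\|^2+2\|h\|^2,\qquad\sum_jq_j^2\|\partial_j^*h\|^2=\|Q\nabla h\|^2+\|h\|^2.$$
In particular $AA^*$ is invertible on $\mathcal H_m$. Denote Hermite components by subscripts. Solve $AA^*h=g_m-\operatorname{div}(QF_{m+1})$ in $\mathcal H_m$, and set $f_{m+2}=A^*h$. By the two identities,
$$\|f_{m+2}\|^2=\langle g_m,h\rangle-\sum_j\langle F^j_{m+1},q_j\partial_j^*h\rangle\le\big(\|g_m\|+\|F_{m+1}\|\big)\|f_{m+2}\|.$$
The sum $f=\sum_mf_{m+2}$ solves the equation and has degree at most $n+2$. Since $\|f\|_{H^1}^2=\sum_m(1+m)\|f_m\|^2$, the $H^1$ bound follows.

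For the orthonormal Hermite basis $(H_\nu)$, Mehler's formula reads
$$\sum_\nu r^{|\nu|}H_\nu(x)^2=(1-r^2)^{-d/2}e^{r|x|^2/(1+r)}.$$
Take $r=1-1/n$. By Cauchy–Schwarz, every polynomial $\pi$ of degree at most $n+2$ satisfies $|\pi|\le Cn^{d/4}w\|\pi\|$. It also satisfies $\|\nabla\pi\|\le\sqrt{n+2}\,\|\pi\|$. Applying these two inequalities to $f$, $F$ and their derivatives bounds $[f]_3$ and $[F]_2$. ∎

For $f,g,F$ as in the lemma, add the expressions in (7) and (8), and remove $\alpha'$ using (6). Since $Q:\nabla F+Q(\partial)f=g$, we get
$$|\mu(\beta\cdot F+\lambda g)|\le C\eta\big(\|F\|+\|\nabla f\|\big)+C\sqrt\tau\big([F]_2+[f]_3\big).\tag{9}$$

For a bounded drift and a bounded, elliptic, spatially Hölder diffusion matrix, the density at time $t\le T$ is at most $Ct^{-d/2}e^{-c|x|^2/t}$. This holds for the Itô process (Menozzi, Pesce and Zhang, 2020, Theorem 1.2). It also holds for the Euler scheme, uniformly in the step (Lemaire and Menozzi, 2010). Taking $L\ge T/(2c)$ gives $\mu\le C\Gamma$ when $t_i\ge t_*$.

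Let $F$ and $g$ be the $L^2(\Gamma)$ projections of $\beta$ and $\lambda$ on polynomials of degree at most $n$. Because $\beta$ and $\lambda$ are bounded and Lipschitz,
$$\|F\|_{H^1}+\|g\|_{H^1}\le C,\qquad\|\beta-F\|+\|\lambda-g\|\le Cn^{-1/2}.$$
Put $M^2=\|\beta\|^2+\|\lambda\|^2$. Then (9) and Lemma A.3 give
$$M^2\le C\big(\eta+\sqrt\tau\,n^{1+d/4}+Mn^{-1/2}\big).$$
Choosing $n\asymp\tau^{-2/(d+8)}$ yields $M\le C(\sqrt\eta+\tau^{1/(d+8)})$. Together with (5), this proves part (ii). ∎

### A.3 Counterexamples among Euler schemes

In this section the data are Brownian, and we keep the notation $(Y,Y')$ for consecutive states. We use two facts about couplings.

**(F1)** If the pairs $(X,X')$ and $(Y,Y')$ are coupled so that $u\cdot X$ is an increasing function of $u\cdot Y$, then their cell indices agree. Hence $\ell_{i,u}\le\|X'-Y'\|_2$ for every $K$.

**(F2)** Talagrand's inequality states that $\mathcal W_2^2(\nu,\mathcal N(0,sI))\le2s\,\mathrm{KL}(\nu\,|\,\mathcal N(0,sI))$. For a product Gaussian target, apply it block by block, conditionally on the preceding blocks. By the chain rule, the expected squared displacement of a block is at most twice its target variance times the relative entropy of the blocks up to and including it. A scalar first block is coupled increasingly. Recall also that $\mathrm{KL}\le\chi^2$.

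**Lemma A.4.** *Let $E,R,\psi\in\mathcal D$ be matrix, vector and scalar fields with*
$$|E/\gamma|\le\tfrac14,\qquad\tfrac12\operatorname{div}\operatorname{div}E=\operatorname{div}R,\qquad\int\psi(t,x)\,dx=0.$$
*Put $a=I+E/\gamma$ and $b=(\operatorname{div}E-R)/\gamma$. There is $b_1\in\mathcal D$ such that, for small $\tau$, the generator $(b+\tau b_1,a^{1/2})$ has the following properties.*

*(a) For $i\ge1$, $Y_{t_i}$ has density $(1+O(\tau^2))(\gamma+\tau\psi)(t_i,\cdot)$.*

*(b) Suppose also that $E$ takes values in $V(U)$, and that for each $u\in U$ there is $M_u\in\mathcal D$ with $u\cdot M_u=0$ and $\operatorname{div}M_u=\psi-\partial_u(u\cdot R)$. Then*
$$\ell_i\le\tau\Big(\sqrt2\,\|R/\gamma\|_\infty+\max_u\|M_u/\gamma\|_\infty\Big)+O(\tau^{3/2}).$$

*The implied constants depend on the fields, but not on $x$, $i$, $\tau$ or $K$.*

*Proof.* Put $h=\sqrt\tau$. Choose $t_\circ>0$ such that the fields vanish for $t\le2t_\circ$; the field $b_1$ will vanish there too. Steps starting before $t_\circ$ are Brownian, so fix a date $t\ge t_\circ$.

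Let $n_a$ be the density of $\mathcal N(0,a)$. For a drift $\tilde b\in\mathcal D$, define
$$\Phi(x,y;h)=(\gamma+h^2\psi)(x)\;n_{a(x)}\big(y-h\tilde b(x)-h^3b_1(x)\big)-\gamma(x)\,n_I(y).$$
The first term is the joint density of the position and of the increment divided by $h$, for one step with drift $\tilde b+\tau b_1$ started from $\gamma+\tau\psi$. The second term is its Brownian counterpart.

Let $P$ be an orthogonal projection. Since $a\preceq\frac54I$, each $h$-derivative of $\Phi(x-hPy,y;h)$ is $O(e^{-|y|^2/3})$. It vanishes unless $|x|\le C+|h||y|$. For small $h$ it is therefore
$$O\big(\gamma_t(x)\,e^{-0.3|y|^2}\big).\tag{10}$$
This justifies Taylor expansion in $h$ under the integrals below, with remainders bounded by the same weight.

Let $J_P(x;h)=\int\Phi(x-hPy,y;h)\,dy$. For a test function $f$ and a standard Gaussian vector $G$,
$$\int fJ_P=\int(\gamma+h^2\psi)\,\mathbb Ef\big(x+P(h\sigma G+h^2\tilde b+h^4b_1)\big)\,dx-\int\gamma\,\mathbb Ef(x+hPG)\,dx.\tag{11}$$
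Thus $J_P$ is even in $h$, and
$$J_P=h^2\Big[\psi-\operatorname{div}(\gamma P\tilde b)+\tfrac12\operatorname{div}\operatorname{div}(PEP)\Big]+O(h^4\gamma).\tag{12}$$

*(a)* Take $P=I$ and $\tilde b=b$. The bracket in (12) equals $\psi$. One step from $(\gamma+\tau\psi)(t,\cdot)$ misses $(\gamma+\tau\psi)(t+\tau,\cdot)$ by the defect $J_I-h^2\psi(t+h^2,\cdot)$, which has no $h^2$ term.

By (11), its $h^4$ coefficient is $\rho-\operatorname{div}(\gamma b_1)$, where $\rho\in\mathcal D$ does not depend on $b_1$. The defect has zero integral in $x$ for every $h$, and hence so does $\rho$. By the compactly supported Poincaré lemma, with $t$ as a parameter, we can choose $b_1\in\mathcal D$ with $\operatorname{div}(\gamma b_1)=\rho$.

The defect is then $O(\tau^3\gamma_t)$, which is a uniform relative error $O(\tau^3)$. The transition kernels are positive, so these relative errors multiply over at most $T/\tau$ steps. This proves (a).

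*(b)* Fix $u$, and take $P=I-uu^\top$ and $\tilde b=b+M_u/\gamma$. This amounts to replacing $Y'$ by
$$\tilde Y'=Y'+\tau(M_u/\gamma)(t,Y),$$
at a cost of at most $\tau\|M_u/\gamma\|_\infty$. Define
$$Z=(u\cdot Y)u+P\tilde Y',\qquad v=u\cdot(\tilde Y'-Y)/h.$$
Then $u\cdot Z=u\cdot Y$ and $\tilde Y'=Z+hvu$. For Brownian motion, $(Z,v)$ has the product law $\mathcal N(0,tI+\tau P)\otimes\mathcal N(0,1)$.

Suppose first that $Y$ has density exactly $\gamma+\tau\psi$. The density of $Z$ then differs from the Brownian one by $J_P$. Since $u^\top Eu=0$,
$$\tfrac12\operatorname{div}\operatorname{div}(PEP)=\operatorname{div}R-\partial_u(u\cdot\operatorname{div}E),$$
$$\operatorname{div}(\gamma Pb)=\operatorname{div}R-\partial_u(u\cdot\operatorname{div}E)+\partial_u(u\cdot R).$$
The bracket in (12) is therefore $\psi-\partial_u(u\cdot R)-\operatorname{div}M_u=0$. So $J_P=O(\tau^2\gamma)$.

The density of $(Z,v)$ differs from the Brownian one by
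$$\int_{u^\perp}\Phi(z-hy_\perp,\ vu+y_\perp;\ h)\,dy_\perp.$$
Under $\mathcal N(0,a)$, the variable $v=u\cdot y$ has the standard normal density $n_1$, and $\mathbb E[Py\mid v]=vEu/\gamma$. The term of order $h^0$ thus vanishes. The coefficient of $h$ is
$$\big(-\operatorname{div}(Eu)+\gamma\,u\cdot b\big)\,v\,n_1(v)=-(u\cdot R)\,v\,n_1(v).$$
By (10), the remainder is $O(h^2\gamma_t(z)e^{-0.3v^2})$. Its square is integrable against the reciprocal of the Brownian density.

By (a), using the actual law of $Y$ multiplies the densities of $Z$ and $(Z,v)$ by $1+O(\tau^2)$. The divergences from the Brownian laws therefore satisfy
$$\sqrt{\chi^2(Z)}=O(\tau^2),\qquad\sqrt{\chi^2(Z,v)}\le h\|R/\gamma\|_\infty+O(h^2).$$
Apply (F2) to the blocks $u\cdot Z$, $PZ$ and $v$, in this order. We obtain a Brownian pair $(Z^0,v^0)$, with $u\cdot Z^0$ increasing in $u\cdot Y$, such that
$$\|Z-Z^0\|_2=O(\tau^2),\qquad h\|v-v^0\|_2\le\sqrt2\,\tau\|R/\gamma\|_\infty+O(\tau^{3/2}).$$
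Fact (F1) now gives (b). ∎

**Proof of Theorem 4.1(ii).** Apply Lemma A.4 to the field (3), with $R=0$, $\psi=0$ and $M_u=0$. ∎

**Proof of Theorem 4.3.** Write $V(U)=\mathbb RQ$. Opposite directions give the same loss, so assume that no two elements of $U$ are parallel. Since $U$ spans $\mathbb R^d$, it has $m\ge2$ elements, and $Qu_1\ne0$ for some $u_1\in U$.

For $u\ne u_1$, choose $v_u\perp u$ with $v_u\cdot u_1\ne0$. Let $D=\prod_{u\ne u_1}\partial_{v_u}$, and let $D_u$ be this product with the factor $\partial_{v_u}$ removed. Take $\chi\in\mathcal D$ equal to a fixed nonzero function of $x$ for $t\in[T/3,2T/3]$. Set
$$\Theta=\delta^{m+2}\chi\cos(u_1\cdot x/\delta),\qquad\Xi=\tfrac12Q(\partial)\Theta,$$
$$E=(\partial_{u_1}D\Theta)\,Q,\qquad R=(D\Xi)\,u_1,\qquad\psi=\partial_{u_1}D\Xi,$$
$$M_{u_1}=0,\qquad M_u=\big[(\partial_{u_1}-(u\cdot u_1)\partial_u)D_u\Xi\big]\,v_u\quad(u\ne u_1).$$
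The identities required in Lemma A.4 hold because derivatives commute.

Spatial derivatives of order $k$ of $\Theta$ are $O(\delta^{m+2-k})$. Since $u_1^\top Qu_1=0$, those of $\Xi$ are $O(\delta^{m+1-k})$. Hence $R$ and all $M_u$ are $O(\delta^2)$, on a fixed compact support. Lemma A.4 gives $\ell_i\le C\delta^2\tau$ once $\tau$ is small in terms of $\delta$.

We also have $\nabla^kE,\nabla^kR=O(\delta^{2-k})$, and time derivatives cost no power of $\delta$. After multiplying $\chi$ by a small constant, $(b,\sigma)\in\mathcal C(3/2)$ for all $\delta\le1$. The generator then lies in $\mathcal C(2)$ for small $\tau$.

Finally, let $c_0=\prod_{u\ne u_1}(v_u\cdot u_1)\ne0$, and let $\cos^{(k)}$ denote the $k$-th derivative of the cosine. Then
$$E=c_0\delta^2\chi\cos^{(m)}(u_1\cdot x/\delta)\,Q+O(\delta^3),\qquad\gamma b=c_0\delta\chi\cos^{(m+1)}(u_1\cdot x/\delta)\,Qu_1+O(\delta^2).$$
The squares of the oscillating factors converge weakly to $1/2$ as $\delta\to0$. This gives both lower bounds, because $\tau b_1$ is negligible for small $\tau$. ∎

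**Proof of Theorem 4.5(ii).** Let $D=\prod_{u\in U}\partial_{v_u}$ with unit vectors $v_u\perp u$. Take $\Psi=D^3\chi$ for a small nonzero $\chi\in\mathcal D$. Apply Lemma A.4(a) with $E=2\Psi I$, $R=\nabla\Psi$ and $\psi=0$. Then $b=\nabla\Psi/\gamma$, and $(b,\sigma)$ is a compact perturbation.

Fix $u$ and a date $t=t_i>0$. By Lemma A.4(a) and (F2), couple $Y$ with $\hat Y\sim\gamma_t$ so that $u\cdot\hat Y$ is increasing in $u\cdot Y$ and $\|Y-\hat Y\|_2=O(\tau^2)$. One step of the generator with common noise gives $\|Y'-\hat Y'\|_2=O(\tau^2)$. By (F1), Gelbrich's inequality and the triangle inequality, it suffices to bound the Bures loss of $(\hat Y,\hat Y')$.

For a polynomial $f$ of degree at most two, uniformly in $x$,
$$\mathbb E[f(\hat Y')\mid\hat Y=x]=f(x)+\tfrac\tau2\Delta f+\tau\,\frac{\nabla\Psi\cdot\nabla f+\Psi\Delta f}{\gamma}+O(\tau^2).$$
The first two terms are the Brownian ones. The numerator of the third integrates to zero on every line parallel to $v_u$. So on every cell, the first two moments differ from the Brownian ones by $O(\tau^2)$.

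The covariances on cell $k$ thus differ by $O(\tau^2(1+|m_k|))$, where $m_k$ is the Brownian conditional mean. The Brownian conditional covariance $\Sigma_k$ satisfies $\Sigma_k\succeq\tau I$. Its Bures distance to any covariance $\Sigma'$ is therefore at most
$$|\Sigma_k^{1/2}-\Sigma'^{1/2}|\le\tau^{-1/2}|\Sigma_k-\Sigma'|.$$
Since $K^{-1}\sum_k|m_k|^2\le T$, averaging the squares over cells gives $\ell_i^{\mathcal B}\le C\tau^{3/2}$. ∎
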